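\documentclass{article}
\usepackage[a4paper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem*{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\e}{\mathrm{e}}

\title{Going Beyond Exchangeability Using E-Test Statistics:\\ A Sharp Factor of $\e$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) can be based on the rank of the test score or, as in the BB-predictor of Balinsky and Balinsky, on its ratio to the average score. We determine how much more robust the second method can be. For distinct observations on which the BB-predictor is valid for every loss function, we describe all possible laws of the rank. Up to closure, they are exactly the laws whose moment generating function is at most that of the uniform law. Consequently, standard CP can exceed its nominal error by a factor approaching $\e=2.718\ldots$, and by no more. We also prove an exact minimax bound for improvements of the BB-predictor. Among deterministic threshold predictors that keep its range of validity, the least conservative in the worst case is standard CP, run at a level of about $\alpha/\e$ when $1/n\ll\alpha\ll1$.
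\end{abstract}

\section{Introduction}

For background on CP we refer to \cite{ABB}. Throughout, $N=n+1\ge2$. A \textit{sample} consists of calibration observations $Z_1,\ldots,Z_n$ and a test observation $Z_N$ in a standard Borel space. We assume that they are \textit{almost surely distinct}; their joint law is otherwise arbitrary. A \textit{loss} is a measurable function $f$ with values in $[0,\infty)$. It gives scores $L_i=f(Z_i)$ and two statistics,
\[
U=\#\{i\le N:\ L_i\ge L_N\},\qquad F=\frac{N L_N}{L_1+\cdots+L_N},
\]
where $F=1$ if all the scores vanish. Standard inductive CP errs when $U\le k$, that is, when $L_N$ exceeds the $k$-th largest calibration score. The \textit{BB-predictor} of \cite{BB} errs when $F\ge1/\alpha$. Their known guarantees are as follows.

\begin{lemma}[\cite{ABB,BB}]\label{known}
If the scores are exchangeable, then $P\{U\le k\}\le k/N$ for every $k$, $\E(F)=1$, and $P\{F\ge1/\alpha\}\le\alpha$ for every $\alpha>0$.
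\end{lemma}

The e-test statistic $F$ is also called the soft-rank e-value; see \cite{WR,Vovk,GBJ}. Since $F\le N/U$, the BB-predictor never gives a smaller prediction set than standard CP at the same level. It does have an advantage in robustness, because Markov's inequality needs only $\E(F)\le1$. Section~\ref{examples} shows that this inequality holds for every loss under stratified and matched sampling. In contrast, the guarantee for $U$ holds for every loss only if the sample is exchangeable, up to the order of the calibration set.

In this article we ask how large the advantage can be, and how far the BB-predictor can be improved without losing it. A guarantee in CP should hold whichever model has been trained, so we take the worst case over losses.

\begin{definition}
The \textbf{inflation factors} of a sample are
\[
\Gamma_F=\sup_f \E(F),\qquad \Gamma_U=\sup_f\,\max_{1\le k\le N}\frac Nk\,P\{U\le k\}.
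\]
Both are at least $1$. The sample is \textbf{sub-exchangeable} if $\Gamma_F=1$.
\end{definition}

By Lemma~\ref{top} below, the sub-exchangeable samples are exactly those on which the BB-predictor is valid for all losses and all levels. No weaker assumption can give that conclusion.

Earlier work on CP without exchangeability bounds the loss of coverage through total variation distances \cite{BCRT23} or concentration and mixing assumptions \cite{OORR}. The result closest to ours concerns posterior predictive p-values. Meng \cite{Meng} showed that they lie below the uniform law in the convex order, so that their error is at most $2\alpha$. Rubin-Delanchy and Lawson \cite{RL} showed that every such law occurs. The factor $2$ is also familiar from the jackknife+ \cite{BCRT21}. Our problem leads to a strictly larger family of laws, for which the bound $2\alpha$ is false. We know of no earlier comparison of $\Gamma_F$ and $\Gamma_U$.

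The proofs borrow three tools: the representation of proportional choice by an exponential race \cite{Yellott}, random thinning in the manner of Clarkson and Shor \cite{CS}, and Jakobsen's increasing sequences with almost indistinguishable subsequences \cite{Jak}. The main new step builds from these sequences a sample that is \textit{exactly} sub-exchangeable and has an almost prescribed rank law.

\section{Main Result}

Let $\mathcal R_N$ be the compact set of probability vectors $\pi=(\pi_1,\ldots,\pi_N)$ such that
\begin{equation}\label{mgf}
\sum_{j=1}^N\pi_j r^{j-1}\le\frac1N\sum_{j=1}^N r^{j-1}\qquad\text{for all } r>0 .
\end{equation}
Our main theorem says that these inequalities are all that the validity of the BB-predictor implies about the rank.

\begin{theorem}\label{main}
\textup{(a)} If a sample is sub-exchangeable and the scores are almost surely distinct, then the law of $U$ belongs to $\mathcal R_N$.

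\textup{(b)} For every $\pi\in\mathcal R_N$ and $\epsilon>0$ there is a sub-exchangeable sample of positive real numbers, with a joint density, such that for the loss $f(z)=z$,
\[
P\{U=j\}\ge(1-\epsilon)\pi_j,\qquad j=1,\ldots,N.
\]
\end{theorem}

We need two lemmas. A \textit{randomised loss} gives non-negative scores $g(Z_i,\xi_i)$, where the labels $\xi_i$ are i.i.d.\ and independent of the sample.

\begin{lemma}\label{top}
For every sample the following statements hold.

\textup{(i)} The law of the score vector of a randomised loss is a limit, in total variation, of mixtures of laws of score vectors of ordinary losses.

\textup{(ii)} $\displaystyle \Gamma_F=\sup_{f,\alpha}\frac{P\{F\ge1/\alpha\}}{\alpha}=N\sup_f P\{U=1\}$.

\noindent In particular, $P\{U=1\}\le\Gamma_F/N$ for every randomised loss.
\end{lemma}

\begin{proof}
(i) Take a refining sequence of finite measurable partitions that separates points. For one of them, give the cells $C$ i.i.d.\ labels $\xi_C$, and put $f(z)=g(z,\xi_C)$ for $z\in C$. For fixed labels this is an ordinary loss. Given a sample that occupies $N$ different cells, the scores have the same conditional law as those of the randomised loss. The observations are distinct, so the probability of occupying $N$ different cells tends to $1$.

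(ii) Markov's inequality shows that the first quantity is at least the second. Next, fix $f$. On the event $\{U=1\}$, the statistic $F$ of the loss $\exp(tf)$ tends to $N$ as $t\to\infty$. Hence the second quantity is at least $P\{U=1\}/\alpha$ for every $\alpha>1/N$, and so it is at least the third.

Finally, let $f>0$ and let the $\xi_i$ be standard exponential. Given the sample, the variables $\xi_i/L_i$ are independent exponentials with rates $L_i$. Therefore
\begin{equation}\label{race}
\E(F)=N\,P\{L_N/\xi_N>L_i/\xi_i\text{ for all } i\le n\}.
\end{equation}
By (i), this is at most the third quantity. For $f\ge0$, apply this to $f+\eta$ and let $\eta\downarrow0$.
\end{proof}

\begin{lemma}[Jakobsen {\cite[Corollary 17]{Jak}}]\label{jak}
For every $s\ge2$ and $\eta>0$ there are an integer $M$ and random integers $1\le Y_1<\cdots<Y_s\le M$ with the following property. For any $I,J\subseteq\{1,\ldots,s\}$ of equal size, the laws of $(Y_i)_{i\in I}$ and $(Y_j)_{j\in J}$ are within $\eta$ in total variation.
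\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
(a) To begin with, allow any sample and any randomised loss, with or without ties. Fix $0<r<1$. Take independent labels $G_i$ with $P\{G_i\ge g\}=r^g$ for $g=0,1,\ldots$, and set
\[
L_i'=2^{-G_i}\left(1+\frac{L_i}{1+L_i}\right).
\]
The score $L_N'$ is strictly the largest exactly when $G_i>G_N$ for the $U-1$ calibration indices with $L_i\ge L_N$, and $G_i\ge G_N$ for the other $N-U$. Given the original scores, this has probability
\[
\sum_{g\ge0}(1-r)r^g\,r^{(g+1)(U-1)}\,r^{g(N-U)}=\frac{1-r}{1-r^N}\,r^{U-1}.
\]
Lemma~\ref{top} now gives
\begin{equation}\label{thin}
\E(r^{U-1})\le\frac{\Gamma_F}{N}\sum_{j=1}^N r^{j-1},\qquad 0<r<1 .
\end{equation}
For $\Gamma_F=1$ this is (\ref{mgf}) with $r<1$. If there are no ties, the scores $1/(1+L_i)$ have rank statistic $N+1-U$, and (\ref{thin}) for these scores is (\ref{mgf}) with $r>1$. This proves (a), for randomised losses as well.

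\medskip
(b) \textit{Step 1: laws with a fixed rank.} Take $Y_1<\cdots<Y_{2m+1}$ from Lemma~\ref{jak}, with $m$ large and $\eta$ small. For each $j$, define a law $\lambda_j$ on $\{1,\ldots,M\}^N$ as follows. The last coordinate is $Y_{m+1}$. Draw $j-1$ indices from $\{m+2,\ldots,2m+1\}$ and $N-j$ indices from $\{1,\ldots,m\}$, uniformly, with replacement, and independently of $Y$. The corresponding values of $Y$, in uniformly random order, are the first $n$ coordinates. Put
\[
\lambda_\pi=\sum_j\pi_j\lambda_j,\qquad \bar\lambda=\frac1N\sum_j\lambda_j .
\]

Let $\xi_1,\ldots,\xi_N$ be uniform on $(0,1)$, independent of each other and of everything else. For an arbitrary loss $f$ on $(0,\infty)$, write
\[
w_f(x)=P\{f(x_N+\xi_N)>f(x_i+\xi_i)\text{ for all } i\le n\}.
\]
Introduce the random variables
\[
A=\frac1m\sum_{i=m+2}^{2m+1}\int_0^1\mathbf 1\{f(Y_i+t)<f(Y_{m+1}+\xi_N)\}\,dt
\]
and $B$, given by the same formula with the sum over $1\le i\le m$. Neither depends on $j$. Conditioning on $Y$ and $\xi_N$ gives $\int w_f\,d\lambda_j=\E(A^{j-1}B^{N-j})$. By (\ref{mgf}) with $r=A/B$, and by continuity when $AB=0$,
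\[
\sum_j\pi_jA^{j-1}B^{N-j}\le\frac1N\sum_jA^{j-1}B^{N-j}.
\]
Thus
\begin{equation}\label{compare}
\int w_f\,d\lambda_\pi\le\int w_f\,d\bar\lambda\qquad\text{for every loss } f.
\end{equation}

\textit{Step 2: $\bar\lambda$ is almost exchangeable.} Let $\kappa_j$ be the law obtained from $Y_1,\ldots,Y_N$ by placing the $j$-th largest value last and the others in uniformly random order. In the definition of $\lambda_j$, an index is repeated with probability at most $n^2/m$. If none is repeated, we apply the same random arrangement to another subsequence of length $N$, whose index set is independent of $Y$. Hence $\lambda_j$ and $\kappa_j$ are within $\delta=n^2/m+\eta$ in total variation. It follows that $\bar\lambda$ is within $\delta$ of the exchangeable law $\kappa=N^{-1}\sum_j\kappa_j$.

Define a measure $\tau$ by $\tau(x)=\max_\sigma\bar\lambda(\sigma x)$, where $\sigma$ runs over all permutations of the coordinates. It is permutation invariant, and
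\[
\bar\lambda(x)\le\tau(x)\le\kappa(x)+\sum_\sigma\bigl(\bar\lambda(\sigma x)-\kappa(\sigma x)\bigr)_+ .
\]
Its total mass therefore satisfies $1\le|\tau|\le1+N!\,\delta$. Choose $m$ and $\eta$ so that $N!\,\delta\le\epsilon$.

\textit{Step 3: an exact correction.} Since $\tau\ge\bar\lambda$,
\[
\nu=\frac{\lambda_\pi+\tau-\bar\lambda}{|\tau|}
\]
is a probability measure. It does not depend on $f$. Take $X\sim\nu$ and $Z_i=X_i+\xi_i$. This sample has a joint density. For every loss, (\ref{compare}) and the exchangeability of $\tau/|\tau|$ give
\[
P\{U=1\}=\int w_f\,d\nu\le\frac1{|\tau|}\int w_f\,d\tau\le\frac1N .
\]
So the sample is sub-exchangeable, by Lemma~\ref{top}. For the loss $f(z)=z$, we have $U=j$ under $\lambda_j$. Since $\nu\ge(1-\epsilon)\lambda_\pi$, the result follows.
\end{proof}

We can now find the worst-case error of standard CP. Put $\Psi(0)=0$ and
\[
\Psi(k)=\max_{\pi\in\mathcal R_N}(\pi_1+\cdots+\pi_k),\qquad c_k=\frac{k^k}{(k-1)^{k-1}}\quad(c_1=1).
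\]
The identity $\log c_k=1+\int_{k-1}^k\log t\,dt$ and the concavity of the logarithm give
\begin{equation}\label{ck}
\e\,(k-1)\le c_k\le\e\,(k-\tfrac12).
\end{equation}

\begin{corollary}\label{factor}
The supremum of $P\{U\le k\}$ over sub-exchangeable samples and losses equals $\Psi(k)$. For $2\le k\le N/20$,
\begin{equation}\label{psi}
\bigl(1-\e^{-N/(4k)}\bigr)\frac{c_k}{N}\le\Psi(k)\le\frac{c_k}{N}.
\end{equation}
Moreover, every sample satisfies
\begin{equation}\label{gamma}
\Gamma_F\le\Gamma_U\le\e\,\Gamma_F,
\end{equation}
and $\e$ cannot be replaced by a smaller absolute constant, even when $\Gamma_F=1$.
\end{corollary}

\begin{proof}
The supremum is at least $\Psi(k)$ by Theorem~\ref{main}(b). For the converse, let $U_\eta$ be the rank statistic of the scores $L_i+\eta\xi_i$, with $\xi_i$ uniform on $(0,1)$. These scores have no ties, so $P\{U_\eta\le k\}\le\Psi(k)$ by the proof of part (a). Almost surely $U_\eta\le U$ for all small $\eta$, and Fatou's lemma gives $P\{U\le k\}\le\Psi(k)$.

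For any sample and $k\ge2$, Markov's inequality and (\ref{thin}) with $r=1-1/k$ yield
\[
P\{U\le k\}\le\frac{\Gamma_F}{N(1-r)r^{k-1}}=\Gamma_F\,\frac{c_k}{N}.
\]
Together with Lemma~\ref{top} for $k=1$, this proves (\ref{gamma}) and the upper bound in (\ref{psi}). The sharpness of $\e$ follows from the lower bound in (\ref{psi}), on letting $k$ and $N/k$ tend to infinity. It remains to prove that lower bound.

Put $K=N/k\ge20$, $\theta=1-\e^{-K/4}>0.99$ and $\beta=\theta c_k/N<0.14$. From $c_2=4$ and (\ref{ck}) we get $\theta c_k>\max(2k-1,\,3.9)$. Let
\[
b=\frac{N+1}2+\frac{\beta}{1-\beta}\left(\frac{N+1}2-k\right),\qquad \ell=\lfloor b\rfloor .
\]
The second term in $b$ is at least $0.45\,\theta c_k>3/2$, and $b\le(N+1)/1.72$. Hence $\ell-1\ge N/2$ and $\ell+1<N$. Let $\pi$ have mass $\beta$ at $k$, and the remaining mass on $\{\ell,\ell+1\}$ with conditional mean $b$. Then $\pi$ has mean $(N+1)/2$. We must show that
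\[
D(r)=\sum_{j=1}^N(1-N\pi_j)r^{j-1}\ge0\qquad\text{for all } r>0 .
\]
For $r<1$ write $r=1-x/k$. Let $h(s)=s\e^{-s/2}+\e^{-s}$, which decreases for $s\ge2$. Since $\ell-1\ge N/2$,
\begin{equation}\label{tail}
r^N+N(1-r)\sum_{j>k}\pi_jr^{j-1}\le h(Kx).
\end{equation}
Set $r_0=1-1/(2k)$, which corresponds to $x=1/2$.

\textit{The range $r\le r_0$.} We have $c_k(1-r)r^{k-1}=x\bigl(1+\frac{1-x}{k-1}\bigr)^{k-1}\le x\e^{1-x}$, so
\[
(1-r)D(r)\ge1-\theta x\e^{1-x}-h(Kx).
\]
The right side is non-negative, by the following bounds:
\[
\begin{array}{lll}
0.5\le x\le0.65: & x\e^{1-x}<0.923, & h(Kx)\le h(10)<0.068;\\[2pt]
0.65\le x\le0.8: & x\e^{1-x}<0.978, & h(Kx)\le h(13)<0.020;\\[2pt]
x\ge0.8: & x\e^{1-x}\le1, & h(Kx)\le(0.8K+1)\e^{-0.4K}\le1-\theta .
\end{array}
\]
The last step uses $0.8K+1\le\e^{0.15K}$ for $K\ge20$.

\textit{The range $r\ge r_0$.} The AM--GM inequality gives $\sum_{j<2k}r^{j-1}\ge(2k-1)r^{k-1}$. Therefore
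\[
D(r)\ge D_1(r):=-(\theta c_k-2k+1)r^{k-1}+\sum_{j=2k}^N(1-N\pi_j)r^{j-1}.
\]
The first coefficient of $D_1$ is negative. Those in the sum are positive, except possibly at the adjacent indices $\ell$ and $\ell+1$. By Descartes' rule of signs, $D_1$ has at most three positive roots, counted with multiplicity. Two of them are at $r=1$: the law $\pi$ has the same mass and mean as the uniform law, and the AM--GM replacement preserves both.

Also, $D_1(r)<0$ for small $r>0$. By (\ref{ck}) we have $\theta c_k-2k+1\le(\e-2)kr_0$, and so (\ref{tail}) gives
\[
(1-r_0)D_1(r_0)\ge r_0^{2k-1}-\frac{\e-2}{2}\,r_0^k-h(10)\ge\e^{-1}-\frac{\e-2}{2}\,\e^{-1/2}-0.068>0.08 .
\]
The third root thus lies in $(0,r_0)$. The root at $1$ is exactly double, and $D_1\ge0$ on $[r_0,\infty)$.
\end{proof}

We turn to improvements of the BB-predictor. A \textit{threshold predictor} is a Borel map $T:[0,\infty)^n\to[0,\infty]$. It errs when $L_N>T(L_1,\ldots,L_n)$. No symmetry, monotonicity or continuity is required. Call $T$ \textit{$\alpha$-robust} if it errs with probability at most $\alpha$ for every sub-exchangeable sample and every loss.

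For $\alpha>1/N$, the BB threshold $(L_1+\cdots+L_n)/(\alpha N-1)$ is $\alpha$-robust. It can be very conservative: if $\alpha<1/2$, it never errs on scores in $[1,2]$. One would like a robust predictor whose error is close to $\alpha$ on all continuous i.i.d.\ scores. The next theorem gives the exact limit.

\begin{theorem}\label{minimax}
Let $0<\alpha<1$ and $k_\alpha=\max\{k:\Psi(k)\le\alpha\}$. Then
\[
\max_{T}\ \inf_{\mu}\ \mu^{\otimes N}\{L_N>T(L_1,\ldots,L_n)\}=\frac{k_\alpha}{N},
\]
where $T$ ranges over the $\alpha$-robust threshold predictors and $\mu$ over the non-atomic laws on $[0,\infty)$. The maximum is attained by the $k_\alpha$-th largest calibration score, read as $\infty$ if $k_\alpha=0$.
\end{theorem}

By (\ref{ck}) and (\ref{psi}), $k_\alpha/N\sim\alpha/\e$ as $\alpha\to0$ and $\alpha N\to\infty$.

\begin{proof}
The stated order statistic is $\alpha$-robust by Corollary~\ref{factor}, and its error is $k_\alpha/N$ for every non-atomic $\mu$. Now let $T$ be any $\alpha$-robust predictor.

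\textit{Step 1: reduction to ranks.} We claim that for every $m\ge N$ there are Cantor sets $C_1<\cdots<C_m$ in $(0,\infty)$ with the following property. If the scores come from $N$ different sets $C_i$, then whether $T$ errs depends only on the relative order of the scores.

Let $R$ be large. Colour each point $(t_1,\ldots,t_R)$ of $\prod_{i=1}^R(i,i+1)$ by the set of tuples $(i_1,\ldots,i_N)$ of distinct indices for which $T$ errs on $(t_{i_1},\ldots,t_{i_N})$. This is a finite Borel colouring, so some colour class is comeagre in an open box. Mycielski's theorem \cite[Theorem 19.1]{Kechris} states that a comeagre subset of $(0,1)^R$ contains all $R$-tuples of distinct points of some Cantor set. Rescale the box to $(0,1)^R$, apply the theorem, and take $R$ disjoint Cantor subsets of the resulting set. Scaling back, we obtain a product $C_1\times\cdots\times C_R$ of one colour.

For scores from different sets $C_i$, whether $T$ errs now depends only on the indices of those sets. Colour each $N$-element set of indices by the collection of order patterns in which it produces an error. For $R$ large enough, Ramsey's theorem gives $m$ indices all of whose $N$-element subsets have the same colour. This proves the claim.

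\textit{Step 2: no erring pattern has $U>k_\alpha$.} Since $\Psi(k_\alpha+1)>\alpha$, Theorem~\ref{main}(b) gives a sub-exchangeable real sample with $P\{U\le k_\alpha+1\}>\alpha$. Rounding to a fine enough finite grid gives a non-decreasing map $q$ into some set $\{1,\ldots,Q\}$ such that, with probability greater than $\alpha$, the values $q(Z_i)$ are distinct and $U\le k_\alpha+1$. Apply Step 1 with any $m\ge\max(Q,2N)$.

Suppose that $T$ errs on a pattern with $U>k_\alpha$, and let $\sigma$ be the relative order of the calibration scores in this pattern. Realise the pattern with the calibration scores in $C_2,C_4,\ldots,C_{2n}$ and the test score in an odd-numbered set. Moving the test score to a higher odd-numbered set preserves the error. So $T$ errs on every pattern with calibration order $\sigma$ and $U\le k_\alpha+1$.

Rearrange the calibration observations of our sample into the order $\sigma$. This leaves $F$ unchanged for every loss, so the sample remains sub-exchangeable. Choose points $t_i\in C_i$ and use the loss $z\mapsto t_{q(z)}$. Then $T$ errs with probability greater than $\alpha$, a contradiction.

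\textit{Step 3: the i.i.d.\ law.} Let $\mu$ be the average of $m$ non-atomic laws, one on each $C_i$. Under $\mu^{\otimes N}$, two scores share a set with probability at most $N^2/m$. Otherwise an error requires $U\le k_\alpha$. The error probability is therefore at most $k_\alpha/N+N^2/m$, and $m$ can be arbitrarily large.
\end{proof}

It is essential in Theorem~\ref{minimax} that $T$ is deterministic. For $1/N<\alpha<1$, choose $r\in(0,1)$ with $N^{-1}\sum_{j=1}^Nr^{j-1}=\alpha$, and draw an independent integer $J$ with $P\{J\ge j\}=r^{j-1}$. By (\ref{thin}), the rule that errs when $U\le J$ is valid on all sub-exchangeable samples. Its error on continuous i.i.d.\ scores is exactly $\alpha$. The cost is a geometrically distributed working level $J/N$.

\section{Examples and Results}\label{examples}

The samples of Theorem~\ref{main} are worst cases, and they use extremely large integers. We now give simpler sub-exchangeable samples and explain the two choices in our definition: all losses are allowed, and the expectation of $F$ may be less than $1$.

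\subsection{Prediction with e-test statistics}

By Lemma~\ref{top}, it is enough to check that $P\{U=1\}\le1/N$ for every loss.

\begin{itemize}
\item \textit{Stratified sampling.} Let $Z_1,\ldots,Z_N$ be independent. Suppose that the calibration observations have non-atomic laws $\mu_1,\ldots,\mu_n$, and that $Z_N$ has law $\mu=n^{-1}\sum_i\mu_i$. By the AM--GM inequality and the i.i.d.\ case of Lemma~\ref{known},
\[
P\{U=1\}=\E\prod_{i\le n}\mu_i\{f<L_N\}\le\E\bigl(\mu\{f<L_N\}^n\bigr)\le1/N .
\]

\item \textit{Matched sampling.} Let $S_1,\ldots,S_n$ be features of an observation. Given $Z_N$, draw the $Z_i$ independently, each from the conditional law of $Z_N$ given $S_i(Z_N)$. Assume that these laws are non-atomic, and put $p_i=P\{L_i<L_N\mid Z_N\}$. Using the same feature for all $n$ draws would give an exchangeable sample, so $\E(p_i^n)\le1/N$. H\"older's inequality gives $P\{U=1\}=\E(p_1\cdots p_n)\le1/N$.
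\end{itemize}

Balinsky and Balinsky \cite{BB} point out that a monotone transformation of the scores affects $F$ while preserving ranks. If validity is required only for such transformations of one loss, the factor $\e$ gives way to an almost complete failure of standard CP.

\begin{proposition}\label{mono}
For every $\epsilon\in(0,1)$ there are distinct positive scores with $P\{U=2\}\ge1-\epsilon$ such that, for every non-decreasing $\varphi\ge0$, the scores $\varphi(L_i)$ satisfy $\E(F)\le1$.
\end{proposition}

\begin{proof}
Let $M\ge W_1>\cdots>W_N\ge1$ be the reversed sequence of Lemma~\ref{jak}, with $\eta=\epsilon/(2N)$. With probability $1-\epsilon$, use $W_2$ as the test score and the other $W_j$ for calibration. Otherwise, use the test score $1$ and the calibration scores $M+1,\ldots,M+n$.

By approximation we may assume $\varphi>0$. Put $\rho=\varphi(1)/\varphi(M)$. In the first case,
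\[
F\le1+N\left(\frac{\varphi(W_2)}{\varphi(W_1)}-\frac{\varphi(W_N)}{\varphi(W_1)}\right).
\]
Both ratios lie in $[\rho,1]$, and their laws are within $\eta$ in total variation. The conditional mean of $F$ is therefore at most $1+\epsilon(1-\rho)/2$. In the second case, $F\le N\rho/(n+\rho)\le1-(1-\rho)/2$. Averaging the two cases gives $\E(F)\le1$.
\end{proof}

\subsection{Prediction with p-value statistics}

Neither the guarantee for $U$ nor the equality $\E(F)=1$ extends beyond exchangeability.

\begin{proposition}\label{rigid}
The following are equivalent: \textup{(i)} $\Gamma_U=1$; \textup{(ii)} $\E(F)=1$ for every loss; \textup{(iii)} the sample is exchangeable after a uniformly random shuffle of the calibration set.
\end{proposition}

\begin{proof}
Lemma~\ref{known} shows that (iii) implies (i). Assume (i). Apply it to $f$ with $k=1$, and to $1/(1+f)$ with $k=n$, to get
\[
P\{L_N>\max_{i\le n}L_i\}\le1/N\le P\{L_N\ge\max_{i\le n}L_i\}.
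\]
By Lemma~\ref{top}(i), both inequalities extend to randomised losses. The race in (\ref{race}) has no ties, so $\E(F)=1$ for $f>0$. A limit gives (ii).

Assume (ii), and fix a measurable partition into $d$ cells. Let $C$ be the vector of cell counts of the sample, and let $V$ be the indicator vector of the cell of $Z_N$. Put $v_c=\E\bigl((NV-c)\mathbf 1\{C=c\}\bigr)$. For losses that are constant on cells, (ii) reads
\[
\sum_c\frac{\langle f,v_c\rangle}{\langle f,c\rangle}=0,\qquad f\in(0,\infty)^d .
\]
Clear the denominators, and restrict the resulting polynomial identity to the hyperplane $\langle f,c\rangle=0$. Distinct count vectors are not proportional, so $\langle f,v_c\rangle$ vanishes on this hyperplane. Thus $v_c$ is a multiple of $c$. Its coordinates sum to zero, so $v_c=0$, and $\E(V\mid C)=C/N$. After the shuffle, all sequences of cells with given counts are therefore equally likely. The partition was arbitrary, and (iii) follows.
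\end{proof}

Finally, take $n=5000$ and $\alpha=0.05$, the parameters of the MNIST experiment in \cite{BB}. Over all sub-exchangeable samples, (\ref{ck}) and (\ref{psi}) give the following worst-case figures.
\begin{itemize}
\item The BB-predictor has error at most $5\%$.
\item Standard CP uses $k=250$, and its worst-case error lies between $13.4\%$ and $13.6\%$.
\item We have $\Psi(92)<0.05<\Psi(93)$, so the optimal threshold of Theorem~\ref{minimax} is the $92$nd largest calibration score. Its error on continuous i.i.d.\ scores is $92/5001\approx1.84\%$.
\end{itemize}

\section{Conclusion}

The BB-predictor is valid on a strictly larger class of samples than standard CP. On this class the law of the rank is constrained by its moment generating function and, up to closure, by nothing else.

For an arbitrary sample of distinct observations, the worst-case error inflations of the two methods differ by at most a factor of $\e$, and our construction shows that this constant is optimal. The same constant limits every deterministic threshold predictor that is as robust as the BB-predictor. At small levels and with large calibration sets, such a predictor uses at most about $1/\e$ of its error allowance on some continuous i.i.d.\ distribution.

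\end{document}
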